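# Mislearning from Censored Data over Any Horizon: Convergence and the Limits of Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** He (2022) shows that agents with the gambler's fallacy who learn from the censored histories of a two-period search problem converge to a unique steady state, in which they stop too early. I study search problems with any finite number of periods. With independent draws and any perceived reversal $\gamma\in(-1,1)$, the steady state is unique and Bayesian learning converges to it almost surely. Uniqueness can fail for every $\gamma>1$. The results extend to an explicit range of correlated draws, and with two periods they dispense with He's contraction condition. Early stopping has a sharp limit. With i.i.d. draws and small $\gamma>0$, agents stop too early in periods where the optimal acceptance rate exceeds roughly $\gamma/2$, and too late where it is lower. For fixed $\gamma$ and costless search, their payoff stays bounded as the horizon grows, while the optimal payoff diverges.

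## 1 Introduction

A recruiter who has just seen a weak applicant may feel that a strong one is now due. This expectation of reversals in independent events is the gambler's fallacy, and it has been documented among experienced professionals (Chen, Moskowitz, and Shue, 2016). It affects what recruiters learn, because they see a further applicant only after rejecting the previous one. A biased recruiter expects a rebound on exactly those occasions. When it fails to appear, she blames the applicant pool.

He (2022) formalizes this mechanism in a search problem with two draws. Under a contraction condition, his agents converge to a unique steady state, where they are pessimistic and accept too readily. With two draws there is one acceptance threshold, so the feedback between beliefs and behavior is one-dimensional. A longer search has many thresholds. Each depends on beliefs about all later periods, and with correlated draws each belief depends on all earlier thresholds. These effects need not have the same sign.

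This paper obtains three sets of results.

First, uniqueness and almost-sure convergence hold at every finite horizon (Propositions 1 and 6). With independent draws they hold for every perceived reversal $\gamma\in(-1,1)$, and the upper bound cannot be raised. Agents may have unbounded priors and may be uncertain about $\gamma$. Under the gambler's fallacy, convergence also holds for a forward-looking agent who updates after every draw. With two periods, it suffices that the true and perceived reversals both exceed $-1$.

Second, I determine when a small bias causes early stopping (Proposition 4). Suppose the draws are i.i.d. and a rational recruiter would accept the current applicant with probability $p$. The biased recruiter's standard is too low if $p$ exceeds approximately $\gamma/2$, and too high if $p$ is below it. This threshold is uniform over horizons and search costs. The new force behind late stopping is an illusory option value: the recruiter believes that some future very weak applicant will be followed by a very strong one.

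Third, in long costless searches late stopping destroys almost all the gains from search (Proposition 5). The biased recruiter ends up with the last applicant with probability bounded away from zero, however many applicants there are.

Section 2 presents the model. Section 3 studies the steady state, and Section 4 studies convergence. Section 5 discusses related work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Objective Environment

The stage game has $L\ge2$ periods. In period $i<L$, the agent sees a draw $x_i$. She either stops and receives $x_i$, or *rejects* it and pays $\kappa\in\mathbb R$ for another draw. In period $L$ she can recall the previous draw with probability $q\in[0,1)$, so she receives $q\max(x_{L-1},x_L)+(1-q)x_L$ in expectation.

For $\mu\in\mathbb R^L$ and $\gamma\in\mathbb R$, let $\Psi(\mu;\gamma)$ be the law of
$$X_1=\mu_1+\sigma Z_1,\qquad X_{i+1}=\mu_{i+1}-\gamma(X_i-\mu_i)+\sigma Z_{i+1},$$
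where the $Z_i$ are independent standard normals and $\sigma>0$ is known. The true law is $\Psi(\mu^\bullet;r)$. Draws are independent when $r=0$.

### 2.2 Correlational Mistakes

Agents entertain the models $\Psi(\mu;\gamma)$ with $\mu\in\mathbb R^L$ and $\gamma\in[\gamma_l,\gamma_h]$. Let $\gamma^\circ$ be the point of this interval nearest to $r$. The gambler's fallacy is the case $r=0<\gamma_l$.

It is convenient to replace $\mu$ by the *intercepts* $\theta_1=\mu_1$ and $\theta_{i+1}=\mu_{i+1}+\gamma\mu_i$. The forecast of $X_{i+1}$ after $x_i$ is then $\theta_{i+1}-\gamma x_i$. Write $\theta^\bullet$ for the intercepts of the true model.

### 2.3 The Steady State

A strategy maps the draws seen so far into stopping decisions. A history lists the draws up to the time of stopping. The *pseudo-true parameters* of a strategy are the feasible $(\mu,\gamma)$ that maximize the true expected log-likelihood of its history.

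**Definition 1.** A *steady state* consists of parameters $(\mu^\infty,\gamma^\infty)$ and a strategy that reaches period $L$ with positive probability, such that the strategy is optimal under $\Psi(\mu^\infty;\gamma^\infty)$ and the parameters are pseudo-true for the strategy. Strategies that agree almost surely are identified.

This is a Berk–Nash equilibrium (Esponda and Pouzo, 2016).

### 2.4 Discussion of the Assumptions

For $L=2$, this is the model of He (2022). Two of its features matter at longer horizons. The expected reversal depends only on the latest draw. Also, agents know the variance of a draw given the past, so those who wrongly expect reversals overstate the variance of draws further ahead. I do not treat $\gamma^\circ<-1$, where agents stop after low draws. He's convergence theorem also excludes that case.

## 3 Steady-State Results

### 3.1 Inference from Censored Histories

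Let $e_i$ be the true mean of $X_i$ given that draw $i$ is seen and rejected. A strategy affects inference only through $e=(e_1,\dots,e_{L-1})$.

**Lemma 1.** A strategy that reaches period $L$ with positive probability has unique pseudo-true parameters. They are $\gamma^\circ$ and the intercepts
$$\theta_1(e)=\theta_1^\bullet,\qquad \theta_{i+1}(e)=\theta_{i+1}^\bullet+(\gamma^\circ-r)e_i .$$

The *cutoff strategy* $c\in\mathbb R^{L-1}$ stops at the first $i$ with $x_i\ge c_i$. It has $e_i=\mathcal E_i(c):=\mathbb E[X_i\mid X_j<c_j\text{ for all }j\le i]$.

**Lemma 2.** For all $c,c'$, the difference $\mathcal E_i(c')-\mathcal E_i(c)$ lies in the convex hull of $0$ and the numbers $(-r)^{i-j}(c_j'-c_j)$, $j\le i$.

Here and below, $0^0=1$.

### 3.2 Existence and Uniqueness

The next lemma gives a similar bound on how behavior responds to beliefs.

**Lemma 3.** Fix $\gamma$ with $(-\gamma)^T<1$ for $T=1,\dots,L-1$. For every $\theta$, the unique optimal strategy is a cutoff strategy $\mathcal C(\theta)$. The difference $\mathcal C_i(\theta')-\mathcal C_i(\theta)$ lies in the convex hull of
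$$\frac{\sum_{k=1}^T(-\gamma)^{T-k}(\theta'_{i+k}-\theta_{i+k})}{1-(-\gamma)^T},\qquad T=1,\dots,L-i .$$

Taking $\gamma=\gamma^\circ$, steady states correspond to the fixed points of
$$G(e):=\mathcal E(\mathcal C(\theta(e))).$$

**Condition S.** At least one of the following holds.

(i) $r=0$ and $|\gamma^\circ|<1$.

(ii) $L=2$, $r>-1$, and $\gamma^\circ>-1$.

(iii) $|\gamma^\circ-r|\sum_{k=0}^{T-1}|\gamma^\circ|^{T-1-k}|r|^k<1-(-\gamma^\circ)^T$ for $T=1,\dots,L-1$.

Each case implies $r>-1$ and the hypothesis of Lemma 3.

**Proposition 1.** Under Condition S, there is a unique steady state.

For $L=2$, case (iii) is He's contraction condition $|\gamma^\circ-r|<1+\gamma^\circ$, and case (ii) is strictly weaker. When $r\gamma^\circ\ge0$, the left side in (iii) equals $\big||\gamma^\circ|^T-|r|^T\big|$. So (iii) holds at every horizon if $0\le r<1$ and $0\le\gamma^\circ<1/\sqrt2$, or if $-1<r\le\gamma^\circ\le0$.

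The bound $-1$ on $r$ in (ii) cannot be lowered, and the bound $1$ on $\gamma^\circ$ in (i) cannot be raised.

**Proposition 2.** (a) If $L=2$ and $r<-1<\gamma^\circ$, some stage games have no steady state and others have several.

(b) If $L=3$, $r=0$, and $\gamma^\circ>1$, some stage games have several steady states.

Let $c^\infty$ be the steady-state cutoffs and $c^\bullet$ the objectively optimal ones. Two parts of He's conclusions hold at every horizon.

**Proposition 3.** Suppose Condition S holds and $\gamma^\circ>r$.

(a) If $r=0$, then $\sum_{i\le k}\mu_i^\infty<\sum_{i\le k}\mu_i^\bullet$ for every $k=2,\dots,L$.

(b) At the last decision, agents stop too early: $c_{L-1}^\infty<c_{L-1}^\bullet$.

### 3.3 The Gambler's Fallacy with I.I.D. Draws

In this subsection $r=q=0$, and the true means are equal and normalized to zero. Write $\gamma=\gamma^\circ$. Let $p_i=\mathbb P(X_i\ge c_i^\bullet)$ be the optimal acceptance rate in period $i$.

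**Proposition 4.** For every $\varepsilon>0$ there is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, $L\ge2$, $\kappa\ge0$, $\sigma>0$, and $i<L$,
$$p_i\ge(\tfrac12+\varepsilon)\gamma\ \Longrightarrow\ c_i^\infty<c_i^\bullet,\qquad\quad p_i\le(\tfrac12-\varepsilon)\gamma\ \Longrightarrow\ c_i^\infty>c_i^\bullet .$$

With costless search, the optimal acceptance rate with $n$ draws to come is asymptotic to $1/n$. Agents then stop too early in roughly the last $2/\gamma$ periods and too late in all earlier ones.

The threshold reflects two forces. Take $\sigma=1$ and a high optimal cutoff $b$ with acceptance rate $p$. The agent's forecasts are correct after the average rejected draw. The marginal draw is better than this by about $b$, so after it she underestimates the next draw by about $\gamma b$. She expects to accept that next draw with probability about $p$, so her cutoff falls by about $\gamma bp$. However, she also overstates the standard deviation of distant draws by a factor of about $1+\gamma^2/2$, which raises her cutoff by about $\gamma^2b/2$. The second force is absent with two periods.

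For a fixed bias, the second force dominates in long searches.

**Proposition 5.** Let $\kappa=0$ and $0<|\gamma|<1$. The cutoffs $c^\infty_{L-n}$ and $c^\bullet_{L-n}$ do not depend on $L$, and
$$\lim_{n\to\infty}\frac{c_{L-n}^\infty}{c_{L-n}^\bullet}=\frac1{\sqrt{1-\gamma^2}} .$$
As $L\to\infty$, the steady-state probability of reaching period $L$ stays bounded away from zero, and the true expected steady-state payoff stays bounded. The optimal payoff is asymptotic to $\sigma\sqrt{2\log L}$.

## 4 Convergence to the Steady State

The stage game is played in rounds $t=1,2,\dots$, with draws independent across rounds. Under the prior, $\mu$ and $\gamma$ are independent. The prior on $\gamma$ has support $[\gamma_l,\gamma_h]$, possibly a single point, with $\gamma_l>-1$. The prior on $\mu$ has a finite mean and a positive density on $\mathbb R^L$ whose logarithm is Lipschitz. Logistic, Laplace, and finite-mean Student priors qualify. Let $M_t$ be the posterior after $t$ rounds. I consider two kinds of behavior.

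*Short-lived agents* act as in He (2022). Agent $t$ inherits $M_{t-1}$ and holds it fixed during her round. She predicts the draw after $x_i$ by the $M_{t-1}$-mixture of the laws $\mathcal N(\theta_{i+1}-\gamma x_i,\sigma^2)$, and solves the stage game by backward induction. For these agents, assume $\gamma_h<1$ when $L\ge3$, so that they use cutoff strategies.

A *long-lived agent* plays every round and updates after every draw. She discounts across rounds by $\delta\in[0,1)$ and follows a policy that is subjectively optimal after every history.

**Proposition 6.** (a) Under Condition S, short-lived agents' cutoffs converge to $c^\infty$ almost surely, and
$$\int\big(|\mu-\mu^\infty|+|\gamma-\gamma^\circ|\big)\,dM_t\to0\quad\text{almost surely.}\tag{1}$$

(b) Suppose $\gamma_l\ge r$ and case (i) or (ii) holds. Then (1) holds for a long-lived agent with any $\delta\in[0,1)$. The conditional probability that her play in round $t$ differs from the steady-state strategy tends to zero almost surely.

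(c) If $L=2$ and $\gamma_l=\gamma_h$, part (a) also holds for any prior with a continuous positive density on a compact rectangle containing $\mu^\infty$.

Part (c) contains Proposition 7 of He (2022).

### 4.1 Proof Outline for Proposition 6

The state of the system is the vector of average rejected draws, one for each period. With an unbounded prior, growing pessimism might cut off the supply of data. The first step rules this out, one period at a time. The second shows that the posterior concentrates on the parameters that Lemma 1 assigns to the current averages. The third shows that newly rejected draws have conditional means close to $G$ of those averages.

The map $G$ need not be monotone or a contraction. However, Lemmas 2 and 3 imply that $e\mapsto e-G(e)$ has a dominant diagonal under suitable weights. The last step uses this property to obtain convergence, even though different periods accumulate data at different rates.

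## 5 Related Theoretical Literature

Rabin (2002) and Rabin and Vayanos (2010) study inference under the gambler's fallacy. The censoring mechanism, the model, and the two-period theory are due to He (2022). An earlier version (He, 2019) allows more general two-period payoffs and distributions. Its online appendix also derives pessimistic inference from censored data in $L$-period games, with a bias that may involve several lags. Lemma 1 and Proposition 3 are direct adaptations of He's arguments. To my knowledge, uniqueness, convergence, and the comparison with optimal stopping have not previously been established beyond two periods.

General results on misspecified learning include Esponda, Pouzo, and Yamamoto (2021), Fudenberg, Lanzani, and Strack (2021), Heidhues, Kőszegi, and Strack (2021), and Frick, Iijima, and Ishii (2023). As He notes, they do not cover his combination of multidimensional parameters and continuous actions. Among recent papers, Lehrer and Li (2026) study correctly specified search with censored observations. Li and Liu (2026) rank biases in a single sequential-sampling problem.

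The proofs adapt several known ideas. The ratio formula behind Lemma 3 resembles the index of Gittins (1979). Lemma 2 compares shifted distributions in the likelihood-ratio order, as do Shanthikumar and Yao (1986). Step 4 of the convergence proof follows the maximum-norm argument of Tsitsiklis (1994), and is related to the iterated bounds of Heidhues, Kőszegi, and Strack (2018).

## 6 Concluding Remarks

Learning from censored data leads to a unique steady state at every horizon, but the direction of the resulting mistake depends on how selective the search is. For a small bias, the dividing line is an acceptance rate of half the bias.

Some questions remain open. Case (iii) of Condition S is only sufficient. Proposition 4 locates the dividing line only as the bias vanishes. Finally, reversals that depend on several past draws make optimal thresholds history-dependent, and Lemmas 2 and 3 do not cover them.

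# Appendix

## A1 Proofs

Write $\rho=-r$ and $\beta=-\gamma$. By rescaling, take $\sigma=1$ except in the proof of Proposition 2(b). Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, and $\bar\Phi=1-\Phi$. Write $x^\pm=\max(\pm x,0)$.

### A1.1 Proof of Lemma 1

Let $\mathcal R_i$ be the event that draw $i$ is seen and rejected. On this event the next forecast error is $\theta^\bullet_{i+1}-\theta_{i+1}+(\gamma-r)X_i+Z_{i+1}$. Up to a constant, $-2$ times the expected log-likelihood is therefore
$$(\theta_1-\theta_1^\bullet)^2+\sum_{i<L}\mathbb P(\mathcal R_i)\Big[\big(\theta_{i+1}-\theta^\bullet_{i+1}-(\gamma-r)e_i\big)^2+(\gamma-r)^2\operatorname{Var}(X_i\mid\mathcal R_i)\Big].$$
All the probabilities and variances are positive. Minimize over $\theta$ and then over $\gamma$. ∎

### A1.2 Proof of Lemma 2

Write $U\preceq U'$ if the densities satisfy $f(y)f'(x)\le f(x)f'(y)$ for $x<y$. This likelihood-ratio order is transitive and orders means. It is preserved by increasing affine maps and by adding an independent normal variable, and it is reversed by decreasing affine maps (Shaked and Shanthikumar, 2007, Section 1.C). Two further facts follow from the definition.

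- If $U$ has a log-concave density and $a\le b$, then $U+a\preceq U+b$.
- If $U\preceq U'$ and $c\le c'$, then $[U\mid U<c]\preceq[U'\mid U'<c']$.

Let $U_i$ have the law of $X_i$ given that $X_j<c_j$ for all $j<i$, and let $V_i=[U_i\mid U_i<c_i]$. Define $U_i',V_i'$ from $c'$ in the same way. All these laws are log-concave, since truncation, affine maps, and convolution preserve log-concavity.

Suppose $U_i+a\preceq U_i'\preceq U_i+b$. This holds for $i=1$ with $a=b=0$. Let $[a',b']$ be the convex hull of $[a,b]$ and $c_i'-c_i$. The two facts give $V_i+a'\preceq V_i'\preceq V_i+b'$, so $\mathcal E_i(c')-\mathcal E_i(c)\in[a',b']$. Since $U_{i+1}$ has the law of $\theta^\bullet_{i+1}+\rho V_i+Z$, the supposition holds for $i+1$ with the interval $\rho[a',b']$. Induction gives the claim. ∎

### A1.3 Proof of Lemma 3

Fix period $i$ and the draw $x$. Describe a plan for continuing as a function of the later innovations $Z_{i+1},Z_{i+2},\dots$ and the recall lottery. The set of plans then does not depend on $(x,\theta)$. A plan buys $\tau\ge1$ further draws and ends with draw $i+T$. The value $T=0$ requires recall, so it has probability at most $q$.

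The gain from continuing optimally is
$$H_i(x)=\sup_{\text{plans}}\big\{P(\theta)-x\,\mathbb E[1-\beta^T]\big\},\qquad P(\theta)=\mathbb E\Big[\sum_{k=1}^T\beta^{T-k}(\theta_{i+k}+Z_{i+k})-\kappa\tau\Big].$$
The numbers $\mathbb E[1-\beta^T]$ lie in a compact subset of $(0,\infty)$. Hence $H_i$ is continuous and strictly decreasing, with unique zero
$$\mathcal C_i(\theta)=\sup_{\text{plans}}\frac{P(\theta)}{\mathbb E[1-\beta^T]} .$$
When $\theta$ changes to $\theta'$, each ratio changes by an average of the numbers in the lemma. The weight on $T=k$ is proportional to $\mathbb P(T=k)(1-\beta^k)$. So the change in the supremum lies between the smallest and the largest of those numbers. ∎

### A1.4 Proof of Proposition 1

**Lemma A.1.** Under Condition S there are $w>0$, $\lambda\in(0,1)$, and a compact convex set $\mathcal A$ of matrices containing $0$ with the following properties. For all $e,e'$, some $A\in\mathcal A$ satisfies $G(e)-G(e')=A(e-e')$. For all $A\in\mathcal A$ and all $i$,
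$$A_{ii}<1,\qquad\sum_{k\ne i}|A_{ik}|w^{k-i}\le\lambda(1-A_{ii}).\tag{2}$$

*Proof.* Take $\gamma=\gamma^\circ$. Let $\mathcal A$ consist of the matrices whose $i$th row lies in the convex hull of $0$ and the linear forms
$$d\mapsto\rho^{i-j}\,\frac{\rho-\beta}{1-\beta^T}\sum_{k=0}^{T-1}\beta^{T-1-k}d_{j+k},\qquad j\le i,\quad1\le T\le L-j .$$
Lemmas 1–3 give the first property. For the second, by convexity and compactness, it suffices that the coefficients $\alpha$ of each form satisfy $\alpha_i+\sum_{k\ne i}|\alpha_k|w^{k-i}<1$.

- If $r=0$, only the forms with $j=i$ can be nonzero. They have $\alpha_i=-\beta^T/(1-\beta^T)<1$ and $\alpha_k=0$ for $k<i$. Any small enough $w$ works.
- In case (ii), the only coefficient is $(\rho-\beta)/(1-\beta)<1$.
- In case (iii) with $r\ne0$, take $w=|r|$. Then $\sum_k|\alpha_k|w^{k-i}$ is the left side of the inequality in (iii) divided by its right side. ∎

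Let $\|d\|=\max_i|d_i|/w^i$. By (2), for small $h>0$ the map $e\mapsto e+h(G(e)-e)$ is Lipschitz in this norm with constant at most
$$1-h(1-\lambda)\min_{A,i}(1-A_{ii})<1.$$
It has a unique fixed point, and hence so does $G$. ∎

### A1.5 Proof of Proposition 2

Take $q=\kappa=\mu_1^\bullet=0$ and $\gamma=\gamma^\circ$.

(a) A cutoff $c$ gives a steady state exactly when
$$(1+\gamma)c-(\gamma-r)\mathbb E[Z\mid Z<c]=\mu_2^\bullet .$$
The left side is continuous. It is asymptotic to $(1+\gamma)c$ as $c\to\infty$ and to $(1+r)c$ as $c\to-\infty$, so it tends to $+\infty$ in both directions. There is no solution for low $\mu_2^\bullet$, and there are at least two for high $\mu_2^\bullet$.

(b) Take $\mu^\bullet=(0,-M,1)$ with $M>0$. By independence, the steady-state condition in period 2 is $c_2+\gamma(c_2-e_2)=1$, where $e_2=\mathbb E[X_2\mid X_2<c_2]$, whatever the agent does in period 1. This equation has a unique solution. As $\sigma\to0$, we have $c_2\to(1-\gamma M)/(1+\gamma)>-M$, so $e_2\to-M$ and $\theta_3\to1-\gamma M$.

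Given a candidate $e_1=e$, we have $\theta_2=-M+\gamma e$. The gain from continuing after $x_1=x$ is convex in $x$ and converges uniformly to
$$\max\{-M-\gamma(x-e),\ 1+\gamma^2(x-e)\}-x .$$
Put $a(e)=(\gamma e-M)/(1+\gamma)$ and $b(e)=(\gamma^2e-1)/(\gamma^2-1)$. Choose $M$ so that $a(e)<-|b(e)|-1$ on $[-1,2]$. For these $e$, the stopping set is an interval whose endpoints converge to $a(e)$ and $b(e)$. The mean rejected first draw is continuous in $e$ for each $\sigma$, and it converges to $b(e)^+$ as $\sigma\to0$.

At $e=-1,\ \gamma^{-2},\ 2$, the values of $b(e)^+-e$ are $1,\ -\gamma^{-2},\ 1/(\gamma^2-1)$. For small $\sigma$ there are therefore at least two fixed points. ∎

### A1.6 Proof of Proposition 3

Take $\gamma=\gamma^\circ$.

(a) Let $d_i=\mu_i^\bullet-e_i>0$. Lemma 1 gives $\mu_1^\infty=\mu_1^\bullet$ and $\mu^\infty_{i+1}-\mu^\bullet_{i+1}=-\gamma(\mu_i^\infty-\mu_i^\bullet)-\gamma d_i$. Hence
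$$\sum_{i\le k}(\mu_i^\infty-\mu_i^\bullet)=-\frac{\gamma}{1+\gamma}\sum_{j<k}d_j\big(1-(-\gamma)^{k-j}\big)<0 .$$

(b) After $x_{L-1}=c^\infty_{L-1}$, the agent's forecast of $X_L$ is below the true conditional mean by $(\gamma-r)(c^\infty_{L-1}-e_{L-1})>0$. She is indifferent there, so a rational agent strictly prefers to continue. Since $r>-1$, the rational agent continues exactly below $c^\bullet_{L-1}$. ∎

### A1.7 Proof of Proposition 4

In this proof and the next, variables are indexed by the number $n$ of draws to come. Put $u_n=c^\infty_{L-n}$, $b_n=c^\bullet_{L-n}$, and $p_n=\bar\Phi(b_n)$. The letter $C$ denotes absolute constants.

**Preliminaries.** Let $\psi(b)=\mathbb E(Z-b)^+$ and $R(b)=b+\psi(b)$. The function $R$ is convex, with $R'=\Phi$ and $R(0)<0.4$. For $b>0$ we have $\psi(b)\le\bar\Phi(b)/b$ and $\bar\Phi(b)\le\phi(b)/b$, and both ratios tend to one as $b\to\infty$. The function $m(c)=c-\mathbb E[Z\mid Z<c]$ is positive, increasing, and 1-Lipschitz. It satisfies $m(c)\le c^++1$, and $m(c)\sim1/|c|$ as $c\to-\infty$.

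The optimal cutoffs satisfy $b_1=-\kappa$ and $b_{n+1}=R(b_n)-\kappa$. They increase with $n$, so
$$\kappa\le\psi(b_n),\qquad0\le b_{n+1}-b_n\le\min\{\psi(b_n),1/2\}.$$

Let $m_n=m(u_n)$ and $\nu_n=u_n-m_n$. By Lemma 1, the agent's forecast after $x$ is $-\gamma(x-\nu_n)$. Let $F_n(y)$ be her value of continuing when this forecast is $y$. Then $F_1(y)=y-\kappa$ and
$$u_n=F_n(-\gamma m_n),\qquad F_{n+1}(y)=\mathbb E\max\{y+Z,F_n(Y)\}-\kappa,\quad Y:=-\gamma(y+Z-\nu_n).$$
Each $F_n$ is convex and 1-Lipschitz. So the first equation determines $u_n$ uniquely, independently of $L$. Differentiating the second gives
$$F'_{n+1}(y)=\bar\Phi(u_n-y)-\gamma\,\mathbb E[F_n'(Y);\,y+Z<u_n],\tag{3}$$
$$F''_{n+1}(y)=\big(1+\gamma F_n'(-\gamma m_n)\big)\phi(u_n-y)+\gamma^2\,\mathbb E[F_n''(Y);\,y+Z<u_n].\tag{4}$$
From now on let $\gamma\le1/8$. Then $0\le F_n''\le1$ by induction.

Define $a_n=F_n(0)$, $\Delta_n=a_n-b_n$, and $\eta_n=a_n-u_n$. We must sign $u_n-b_n=\Delta_n-\eta_n$. By the mean value theorem,
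$$\eta_n=\gamma m_nF_n'(\xi_n)\quad\text{for some }\xi_n\in[-\gamma m_n,0].\tag{5}$$
This gives $m_n\le a_n^++1+\gamma m_n$, so $m_n\le2(a_n^++1)$. Since $F_n(y)\ge y-\kappa$, we also have $a_n\ge-\kappa$ and $u_n\ge-\kappa-1$.

Splitting the expectation in $F_{n+1}(0)$ at $Z=u_n$ gives
$$a_{n+1}=R(a_n)-\kappa+J_n-\ell_n,\tag{6}$$
where
$$J_n=\mathbb E\big[F_n(-\gamma(Z-\nu_n))-F_n(0);\,Z<u_n\big],\qquad\ell_n=\int_{u_n}^{a_n}(a_n-x)\phi(x)\,dx .$$
The first-order Taylor term in $J_n$ integrates to zero, and $\operatorname{Var}(Z\mid Z<u_n)\le1$. Thus $0\le J_n\le\gamma^2\Phi(u_n)/2$. Also $0\le\ell_n\le\eta_n^2$. Since $\psi(a_n)-\kappa\le R(-\kappa)$, equation (6) implies $a_{n+1}\le a_n+1$.

**Step 1: costs $\kappa\ge1$.** By induction $a_n,b_n\le1/2-\kappa$, so $m_n\le2$ and $u_n\le1-\kappa$. Then (6) gives $\Delta_{n+1}\le\Delta_n^+/2+\gamma^2\Phi(1-\kappa)/2$, and hence $\Delta_n\le\gamma^2\Phi(1-\kappa)$. By (3) and (5),
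$$\eta_n\ge\gamma\,m(-\kappa-1)\,(\bar\Phi(1)-\gamma).$$
The ratio $\Phi(1-\kappa)/m(-\kappa-1)$ is bounded on $\kappa\ge1$. So $u_n<b_n$ for small $\gamma$, uniformly in $n$ and $\kappa$. Since $p_n\ge1/2$, this is the required conclusion. From now on, $\kappa\le1$.

**Step 2: a uniform bound.** For small $\gamma$ and all $n,y$,
$$|F_n'(y)|\le e^{3+|y|-a_n},\qquad|\eta_n|\le C\gamma e^{-a_n/2}\le1 .\tag{7}$$
The first bound holds for $n=1$. For each $n$ it implies the second, by (5) and the bounds $m_n\le2(a_n^++1)$ and $a_n\ge-1$. Given both bounds for $n$, use (3), $\bar\Phi(z)\le e^{1/2-z}$, and $|\nu_n|\le C$ to get
$$|F'_{n+1}(y)|\le(e^{3/2}+C\gamma)e^{|y|-a_n}\le e^{3+|y|-a_{n+1}} .$$

**Step 3: estimates at high cutoffs.** Below, $o(1)$ tends to zero as $(\gamma,1/b_n)\to(0,0)$, uniformly in everything else. Put $B_\gamma=3\log(1/\gamma)$. Call an index $n$ with large $b_n$ *regular* if $|\Delta_n|\le\gamma/b_n$. I claim that for regular $n$,
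$$J_n-\ell_n\ge(\tfrac12-o(1))\gamma^2\phi(b_n).\tag{8}$$
If also $b_n\le B_\gamma$, then
$$J_n\le(\tfrac12+o(1))\gamma^2\phi(b_n)+\gamma^4,\qquad\eta_n=\gamma b_n\big[(1+o(1))p_n+o(1)\gamma\big].\tag{9}$$

To prove this, note that $a_n,a_{n-1}\ge b_n-2$. By (7), each of $\psi(a_{n-1})$, $\kappa$, $J_{n-1}$, and $\ell_{n-1}$ is at most $Ce^{-b_n}$. So (6) and (7) show that $a_n$, $u_n$, and $u_{n-1}$ all equal $b_n+o(1)/b_n$. It follows that
$$\phi(u_{n-1})=(1+o(1))\phi(b_n),\quad\nu_n=o(1),\quad m_n=(1+o(1))b_n,\quad\ell_n=o(1)\gamma^2\phi(b_n).$$

By (4), $F_n''(y)+F_n''(-y)\ge2(1-\gamma)\phi(u_{n-1})e^{-y^2/2}$. Subtract the first-order term from the integrand of $J_n$, which makes it nonnegative, and restrict to $|Z-\nu_n|\le K$ for a fixed $K$. This yields
$$J_n\ge(1-o(1))\int_{-K}^K\frac{F_n(\gamma z)+F_n(-\gamma z)-2F_n(0)}2\,\phi(z)\,dz\ge(1-o(1))\frac{\gamma^2\phi(b_n)}2\int_{-K}^Kz^2\phi(z)\,dz .$$
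Since $K$ is arbitrary, (8) follows.

If $b_n\le B_\gamma$, then $\gamma b_n^2=o(1)$. By (4), $F_n''(y)\le(1+\gamma)\phi(u_{n-1})e^{u_{n-1}|y|}+\gamma^2$, and Taylor's theorem gives the bound on $J_n$. By (3) and (7), $F_n'(\xi_n)=\bar\Phi(u_{n-1}-\xi_n)+O(\gamma e^{-b_n})$. Since $\xi_n=o(1)/b_n$, equation (5) gives the formula for $\eta_n$.

**Step 4: bounds on $\Delta_n$.** Fix $\varepsilon\in(0,1/6)$. Choose $B$ large enough that the $o(1)$ terms in this step are below $\varepsilon/4$ whenever $b_n>B$ and $\gamma<1/B$, and that $B^2\ge2/\varepsilon$. Then take $\gamma$ small given $B$.

While $b_n\le B$ and $|\Delta_n|\le1$, (6) and (7) give $|\Delta_{n+1}|\le\Phi(B+1)|\Delta_n|+C\gamma^2$. Let $n_0\le\infty$ be the first index with $b_n>B$. Since $\Delta_1=0$, there is a constant $C_B$ such that
$$|\Delta_n|\le C_B\gamma^2\quad\text{for }n\le n_0 .\tag{10}$$

*Lower bound.* For $n\ge n_0$, I claim that $\Delta_n\ge D_n$, where
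$$D_n=\begin{cases}\gamma^2\big[(\frac12-\varepsilon)b_n-C_B-B-1\big]&\text{if }b_n\le B_\gamma,\\ \gamma^2/b_n&\text{if }b_n>B_\gamma.\end{cases}$$
This holds at $n_0$ by (10). Suppose it holds at $n$, so that $\Delta_n\ge-\gamma/b_n$. Convexity of $R$ gives
$$\Delta_{n+1}\ge(1-p_n)\Delta_n+J_n-\ell_n .$$
If $\Delta_n>\gamma/b_n$, then (7) gives $\Delta_{n+1}\ge\gamma/(2b_n)\ge D_{n+1}$. Otherwise $n$ is regular. Then (8), $\phi(b_n)\ge p_nb_n$, and $D_n\le(\frac12-\varepsilon)\gamma^2b_n$ give
$$\Delta_{n+1}\ge D_n+\tfrac\varepsilon2\gamma^2p_nb_n\ge D_n+\gamma^2(b_{n+1}-b_n)\ge D_{n+1}.$$

*Upper bound.* For $n\ge n_0$ with $p_n\ge\gamma/2$, I claim that
$$\Delta_n\le U_n:=\gamma^2\big[(\tfrac12+\varepsilon)b_n+C_B\big].$$
This holds at $n_0$. All such indices have $b_n\le B_\gamma$ and $U_n\le\gamma/b_n$. So if the claim holds at $n$, then $n$ is regular. Also $\gamma^4=o(1)\gamma^2\phi(b_n)$ and $\bar\Phi(b_n+U_n)=(1+o(1))\phi(b_n)/b_n$. By (6) and (9),
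$$\Delta_{n+1}\le U_n-U_n\bar\Phi(b_n+U_n)+(\tfrac12+o(1))\gamma^2\phi(b_n)\le U_n\le U_{n+1}.$$

**Step 5: comparison.** Suppose $p_n\le(\frac12-3\varepsilon)\gamma$, which forces $b_n\to\infty$ as $\gamma\to0$. If $\Delta_n>\gamma/b_n$ or $b_n>B_\gamma$, then (7) and the lower bound give $\eta_n\le C\gamma e^{-b_n/2}<\Delta_n$. Otherwise (9) applies, and $\eta_n<(\frac12-2\varepsilon)\gamma^2b_n\le D_n\le\Delta_n$. In both cases $u_n>b_n$.

Suppose instead that $p_n\ge(\frac12+3\varepsilon)\gamma$. By (9), there is a constant $B'\ge B$ such that, for small $\gamma$, $b_n>B'$ implies
$$\eta_n>(\tfrac12+2\varepsilon)\gamma^2b_n\ge U_n\ge\Delta_n.$$
If $b_n\le B'$, then (10) with $B'$ in place of $B$ gives $\Delta_n\le C_{B'}\gamma^2$. Meanwhile (3), (5), and (7) give $\eta_n\ge\gamma\,m(-2)(\bar\Phi(B'+3)-\gamma)$. In both cases $u_n<b_n$ for small $\gamma$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

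When $\kappa=0$, the recursion for $b_n$ gives $p_n-p_{n+1}\sim\phi(b_n)\psi(b_n)\sim p_n^2$. Hence $np_n\to1$, as stated after the proposition.

### A1.8 Proof of Proposition 5

The recursion for $(u_n,F_n)$ holds for all $|\gamma|<1$. It gives $u_n\ge-\gamma m(u_n)$, so $u_n\ge-1$, and the intercepts $\gamma\nu_n$ are bounded.

Starting from the draw $u_n$, the agent believes that the $k$th later draw is $\beta^ku_n+W_k+O(1)$. Here $W_k=\sum_{j\le k}\beta^{k-j}Z_j$ has standard deviation $v_k\uparrow v:=(1-\gamma^2)^{-1/2}$. Her indifference means that
$$\max_T\ \mathbb E\big[W_T-(1-\beta^T)u_n\big]=O(1),\tag{11}$$
where $T$ ranges over stopping times with values in $\{1,\dots,n\}$. Put $z_n=\sqrt{2\log n}$ and fix an integer $K\ge1$. Note that $\sum_{k\le n}\mathbb E(|W_k|-vz_n)^+\le2v$.

For the upper bound, every $T$ satisfies
$$\mathbb EW_T\le vz_n\mathbb P(T>K)+v(K+2)\le\frac{vz_n\,\mathbb E[1-\beta^T]}{1-|\beta|^K}+v(K+2).$$
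Since $\mathbb E[1-\beta^T]\ge1-|\beta|$, equation (11) gives $\limsup u_n/z_n\le v/(1-|\beta|^K)$.

For the lower bound, fix $s\in(0,1)$. The variables $\zeta_j=W_{jK}-\beta^KW_{(j-1)K}$, $j\le n/K$, are i.i.d. $\mathcal N(0,v_K^2)$. Stop at the first time $jK$ with $\zeta_j\ge sv_Kz_n$, or at the last multiple of $K$ if there is none. Such a $j$ exists with probability tending to one. Since $\mathbb E\max_{k\le n}|W_k|\le vz_n+2v$, this rule has
$$\mathbb EW_T\ge(sv_K-|\beta|^Kv-o(1))z_n,\qquad\mathbb E[1-\beta^T]\le1+|\beta|^K .$$
Apply (11), and let $K\to\infty$ and $s\to1$. Together the two bounds give $u_n\sim vz_n$. The case $\gamma=0$ gives $b_n\sim z_n$.

Because $v>1$, both $\bar\Phi(u_n)$ and $\phi(u_n)$ equal $n^{-v^2+o(1)}$ and are summable. The probability of reaching period $L$ is at least $\prod_{n\ge1}\Phi(u_n)>0$. The expected payoff lies between $0$ and $\sum_{n\ge1}\phi(u_n)<\infty$. The optimal payoff is $b_L$. ∎

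### A1.9 Proof of Proposition 6

#### Preliminary results

Let $\mathcal F_t$ be generated by all potential draws through round $t$. Let $I_{i,t}$ indicate that draw $i$ is seen and rejected in round $t$, with the conventions $I_{0,t}=1$ and $X_{0,t}=0$. Put $N_{i,t}=\sum_{s\le t}I_{i,s}$. Let $\bar x_{i,t}$ and $\bar z_{i,t}$ be the averages of $X_{i,s}$ and $Z_{i+1,s}$ over the rounds $s\le t$ with $I_{i,s}=1$. Finally, let
$$g_{i,t}=\mathbb E[X_{i,t}\mid\mathcal F_{t-1},I_{i,t}=1].$$
Statements about paths hold almost surely, and $K$ denotes finite constants that may depend on the path.

**Lemma A.2.** Let $Y_t$ be adapted, with mean $y_t$ and variance $v_t$ given $\mathcal F_{t-1}$ and $I_{i,t}=1$. On the event $\sup_tv_t<\infty$, the averages $N_{i,t}^{-1}\sum_{s\le t}I_{i,s}(Y_s-y_s)$ are bounded, and they tend to zero if $N_{i,t}\to\infty$.

*Proof.* The series $\sum_s\mathbb P(I_{i,s}=1\mid\mathcal F_{s-1})/(1+N_{i,s-1})^2$ has expectation at most $\sum_kk^{-2}$. On the stated event, the local martingale $\sum_sI_{i,s}(Y_s-y_s)/(1+N_{i,s-1})$ therefore has finite predictable variation and converges. If $N_{i,t}\to\infty$, apply Kronecker's lemma. Otherwise the averages are eventually constant. ∎

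In particular, $\bar z_{i,t}$ is bounded. I also use the fact that conditioning a Gaussian vector on a convex set does not raise the variance of any coordinate (Brascamp and Lieb, 1976).

Up to a constant, $-2$ times the log-likelihood after round $t$ is
$$\sum_{i=0}^{L-1}N_{i,t}\big(\theta_{i+1}-\hat\theta_{i+1,t}(\gamma)\big)^2+Q_t(\gamma-r)^2+2V_t(\gamma-r),\tag{12}$$
where
$$\hat\theta_{i+1,t}(\gamma)=\theta^\bullet_{i+1}+(\gamma-r)\bar x_{i,t}+\bar z_{i,t},$$
$$Q_t=\sum_i\sum_{s\le t}I_{i,s}(X_{i,s}-\bar x_{i,t})^2,\qquad V_t=\sum_i\sum_{s\le t}I_{i,s}(X_{i,s}-\bar x_{i,t})Z_{i+1,s}.$$

Given $\gamma$, the log prior density of $\theta$ is $B$-Lipschitz, for some $B$ independent of $\gamma$. Suppose $N_{i,t}\ge1$. Given $\gamma$ and the other intercepts, the posterior of $\theta_{i+1}$ is a normal law tilted by this prior. Hence, for each $s>0$,
$$\mathbb E_{M_t}\Big[e^{s\sqrt{N_{i,t}}\,|\theta_{i+1}-\hat\theta_{i+1,t}(\gamma)|}\,\Big|\,\gamma\Big]\le\frac{\mathbb Ee^{(s+B)|Z|}}{\mathbb Ee^{-B|Z|}} .\tag{13}$$
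The same bound holds within a round, using the data seen so far.

Short-lived agents use cutoffs. Their gain from continuing in period $L-1$ has slope at most $-(1-q)(1+\gamma_l)$ in the current draw. If $L\ge3$, backward induction shows that their value functions are 1-Lipschitz. Their earlier gains therefore have slope at most $\max(|\gamma_l|,|\gamma_h|)-1<0$.

Both kinds of agent have the following property.

**(P)** *The agent continues whenever her expectation of the next draw, less $\kappa$, exceeds the current draw.*

Indeed, she could draw once more and then stop. The long-lived agent could afterwards ignore the extra observation.

#### Step 1: Every period is reached with positive frequency

I show by induction on $i$ that $\bar x_{i,t}$ is bounded, and that in all late rounds any $i$th draw below some $-K$ is rejected. Once this holds for all $j\le i$, the conditional probability of $I_{i,t}=1$ is eventually bounded away from zero, so $\liminf_tN_{i,t}/t>0$. Assume the claim for all $j<i$.

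*Draw $i$ is rejected at least once.* Suppose not. Then the data involve only $\gamma$ and $\mu_{\le i}=(\mu_1,\dots,\mu_i)$. Given these, $\mu_{i+1}$ keeps its prior conditional law, whose absolute mean is at most $Ce^{C|\mu_{\le i}|}$ by the Lipschitz assumption. By (13) and the induction hypothesis, the posterior mean of $|\theta_{i+1}|$ is eventually at most some $K$.

Draws of the current round that lie in a fixed compact set change the earlier averages by $o(1)$. So the same bound eventually holds after such draws, with $K$ independent of the set. By (P), in all late rounds the agent rejects draws $1,\dots,i$ on a fixed box of positive probability. This contradicts the conditional Borel–Cantelli lemma.

*A lower threshold.* Once $N_{i,t-1}\ge1$, (P) and (13) imply that the agent rejects every $i$th draw below
$$\underline c_t=\min\Big\{0,\ \min_{\gamma\in[\gamma_l,\gamma_h]}\frac{(\gamma-r)\bar x_{i,t-1}-|\bar z_{i,t-1}|-C}{1+\gamma}\Big\},$$
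for a deterministic constant $C$. Since $r>-1$, there is $\chi\in(0,1)$ with $(\gamma-r)/(1+\gamma)\le\chi$ for all feasible $\gamma$. I claim:

1. $\underline c_t\ge-\chi\,\bar x_{i,t-1}^{\,-}-K$.
2. $Y_t=(\underline c_t-X_{i,t})^+$ has a bounded second moment given $\mathcal F_{t-1}$ and $I_{i,t}=1$.

Consider first short-lived agents, with cutoffs $c_t$. Their earlier cutoffs are bounded below. If $c_{i,t}$ is replaced by $c_{i,t}^+$, the rejection event has probability bounded away from zero, so $\mathcal E_i$ is bounded at the modified cutoffs. Lemma 2 then gives
$$\underline c_t-K\le\min(c_{i,t},0)-K\le g_{i,t}\le K .$$
The rejection event is convex, so the conditional variance is bounded. This proves claim 2. By Lemma A.2, $\bar x_{i,t}$ is bounded above, which proves claim 1.

For the long-lived agent, claim 1 follows from $\gamma_l\ge r$. In cases (i) and (ii), $X_{i,t}$ is independent of whether period $i$ is reached. All draws below $\underline c_t$ are rejected, and $Y_t$ vanishes on the others. The second moment is thus at most $\sup_{c\le0}\mathbb E[(c-X_i)^2\mid X_i<c]<\infty$, which proves claim 2.

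Now average the inequality $X_{i,s}\ge\underline c_s-Y_s$ over the rounds in which draw $i$ is rejected. The two claims and Lemma A.2 give
$$\bar x_{i,t}^{\,-}\le\chi\max_{s<t}\bar x_{i,s}^{\,-}+K .$$
So $\bar x_{i,t}$ is bounded below, and hence so is $\underline c_t$. The rejection probability is then bounded away from zero, so the rejected draw has bounded conditional mean and variance. By Lemma A.2, $\bar x_{i,t}$ is bounded. This completes the induction.

#### Step 2: The posterior concentrates

Lemma A.2 gives $\bar z_{i,t}\to0$ and $V_t=o(t)$. For some integer $K$, all first draws below $-K$ are eventually rejected. The strong law for their sample variance gives $\liminf Q_t/t>0$.

Integrate $\theta$ out using (12). The posterior of $\gamma$ is its prior reweighted by
$$h_t(\gamma)\exp\{-\tfrac12Q_t(\gamma-r)^2-V_t(\gamma-r)\}.$$
Here $h_t(\gamma)$ is the average of the prior density of $\theta$ under a normal law with mean $\hat\theta_t(\gamma)$ and variances $1/N_{i,t}$. These means are bounded, so $h_t$ is bounded above and away from zero. The posterior of $\gamma$ therefore concentrates at $\gamma^\circ$. With (13), and writing $\bar x_t=(\bar x_{1,t},\dots,\bar x_{L-1,t})$,
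$$\int\big(|\theta-\theta(\bar x_t)|+|\gamma-\gamma^\circ|\big)\,dM_t\to0 .\tag{14}$$

#### Step 3: Behavior follows the estimates

I show that $g_t-G(\bar x_{t-1})\to0$. It suffices to consider a subsequence along which $\bar x_{t-1}\to e$. By (14), $M_{t-1}$ converges in mean along it to the parameter $\omega_0=(\theta(e),\gamma^\circ)$.

For short-lived agents, the continuation values are uniformly Lipschitz. By backward induction they converge pointwise to those under $\omega_0$. The slope bounds above then give $c_t\to\mathcal C(\theta(e))$, so $g_t\to G(e)$.

For the long-lived agent, let $U(S,\omega)$ be the expected stage payoff of strategy $S$ under $\omega=(\theta,\gamma)$, and let $f_\omega$ be the density of the draws. Then
$$\sup_S|U(S,\omega)-U(S,\omega_0)|\le C\int(1+|x|)\,|f_\omega(x)-f_{\omega_0}(x)|\,dx .$$
The right side is continuous in $\omega$, vanishes at $\omega_0$, and grows at most linearly in $\theta$. So its mean $\epsilon_t$ under $M_{t-1}$ tends to zero.

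Let $U^*=\max_SU(S,\omega_0)$. Using the $\omega_0$-optimal strategy forever yields at least $(U^*-\epsilon_t)/(1-\delta)$. The agent's actual policy, which uses some strategy $S_t$ in round $t$, yields at most
$$U(S_t,\omega_0)+\epsilon_t+\frac{\delta(U^*+\epsilon_t)}{1-\delta}.$$
Hence $U^*-U(S_t,\omega_0)\le2\epsilon_t/(1-\delta)\to0$.

This loss is at least the $\omega_0$-expectation of $|H_i(X_i)|$ at the first period $i$ where $S_t$ departs from $\mathcal C(\theta(e))$, counting zero if it never departs. Here $H_i$ is the gain function in the proof of Lemma 3. Since $\min_i|H_i(X_i)|>0$ almost surely, the $\omega_0$-probability of a departure tends to zero. By absolute continuity, so does its true probability. Thus $g_t\to G(e)$.

#### Step 4: The averages converge

Let $e^\infty$ be the fixed point of $G$, and put
$$d_{i,t}=N_{i,t}^{-1}\sum_{s\le t}I_{i,s}\,g_{i,s}-e_i^\infty .$$
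By Lemma A.2, $d_t-(\bar x_t-e^\infty)\to0$. By Step 3 and Lemma A.1, $g_t-e^\infty=A^td_{t-1}+o(1)$ for some matrices $A^t\in\mathcal A$. Therefore
$$d_{i,t}=(1-h_{i,t})\,d_{i,t-1}+h_{i,t}\,\frac{\sum_{k\ne i}A^t_{ik}d_{k,t-1}+o(1)}{1-A^t_{ii}},\qquad h_{i,t}=\frac{(1-A^t_{ii})I_{i,t}}{N_{i,t}} .$$
The numbers $1-A_{ii}^t$ lie in a compact subset of $(0,\infty)$. So $h_{i,t}\to0$ and $\sum_th_{i,t}=\infty$.

Let $D=\limsup_t\|d_t\|$, which is finite by Step 1. By (2), the fraction in the recursion has absolute value at most $\lambda w^iD+o(1)$. Hence $\limsup_t|d_{i,t}|\le\lambda w^iD$ for every $i$. This gives $D\le\lambda D$, so $D=0$ and $\bar x_t\to e^\infty$. Steps 2 and 3 now give parts (a) and (b).

#### Step 5: Priors on a rectangle

In part (c) the cutoffs are bounded, so the conclusion of Step 1 is immediate. In $\theta$-coordinates the support is a parallelogram. Let $\tilde\theta_t$ minimize (12) on it. On the support, the excess of (12) over its minimum lies between $t|\theta-\tilde\theta_t|^2/K$ and $Kt|\theta-\tilde\theta_t|$. So the posterior concentrates around $\tilde\theta_t$.

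Since $\theta^\infty=\theta(e^\infty)$ is feasible, the first-order condition gives
$$t(\tilde\theta_1-\hat\theta_1)(\tilde\theta_1-\theta_1^\infty)+N_{1,t}(\tilde\theta_2-\hat\theta_2)(\tilde\theta_2-\theta_2^\infty)\le0 .$$
The first term is at least $-t(\hat\theta_1-\theta_1^\infty)^2/4=-o(t)$. Hence $\tilde\theta_2$ is within $o(1)$ of the segment between $\hat\theta_2$ and $\theta_2^\infty$.

The cutoff depends only on beliefs about $\theta_2$. So Step 3 gives $g_t-e^\infty=s_tA^td_{t-1}+o(1)$ with $s_t\in[0,1]$. Since $s_tA^t\in\mathcal A$, Step 4 applies unchanged. Thus $\hat\theta_t\to\theta^\infty$, and so $\tilde\theta_t\to\theta^\infty$ and $c_t\to c^\infty$. ∎
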